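\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{\mathbb{P}(#1)}
\newcommand{\ind}[1]{\mathbf{1}\langle #1\rangle}
\newcommand{\sub}{\subseteq}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\greedy}{\texttt{Greedy}}

\title{\bf Worst-Case Limits for Simultaneous Credible Regions in the Gaussian Changepoint Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simultaneous credible region is a set of time points that contains all changepoints with posterior probability at least $1-\alpha$.
Siems, Hellmuth and Liebscher proved that finding a smallest one from an arbitrary list of samples is NP-hard, yet found a greedy heuristic to be almost exact in simulations with the conjugate Gaussian change in mean model.
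We study this model in the worst case over the data.
Our main result is that every finite Markov chain is reproduced, up to a small total variation error, by the posterior changepoints of a univariate time series of polynomial length and magnitude, with three adjacent changepoints standing for each transition.
It follows that computing a smallest region from the data is NP-hard for every fixed rational choice of level and hyperparameters.
Under the Almost-Exponential Time Hypothesis, its size cannot be approximated in polynomial time within $2^{(\log n)^{1-\epsilon}}$, where $n$ is the length of the series.
For the prior variance $25$ of their simulations, we also construct series with entries $O(\sqrt{\log n})$ on which the heuristic keeps at least $n-2\sqrt n$ points at all levels $\alpha\in[\epsilon,1-\epsilon]$, although $O(\epsilon^{-1}\log\epsilon^{-1})$ points suffice.
All series are constructed deterministically and are not draws from the model.
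\end{abstract}

\section{Introduction}

A Bayesian changepoint analysis of a time series $y=(y_1,\dots,y_n)$ results in a random set $C$ of changepoint locations.
In the classical models of \citet{yao} and \citet{barry}, the posterior probability of a segmentation is a product over its segments.
Successive changepoints then form a Markov chain, and simple recursions yield exact samples, marginal inclusion probabilities and the posterior mode \citep{fearnhead,thesis}.

\citet{siems} propose a summary that treats all changepoints at once.
They call $A\sub\{1,\dots,n\}$ a \emph{simultaneous $\alpha$ level credible region} if $\prob{C\sub A}\geq1-\alpha$, and they seek a region of size
\[
\opt(\alpha,y):=\min\big\{\#A \bigm| \prob{C\sub A}\geq 1-\alpha\big\}.
\]
Replacing probabilities by relative frequencies in a list of samples gives their \emph{Sample Based Problem} (SBP), whose decision version they prove NP-complete.
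They recommend a heuristic, \greedy, which deletes time points one by one.
It is almost always optimal in their Gaussian change in mean example, and they conjecture similar behaviour in most changepoint scenarios.

In combinatorial optimisation, SBP is known as Minimum $p$-Union \citep{chlamtac}.
\citet{gollapudi} meet the same problem in conformal prediction.
They show that it is NP-hard at every fixed level, and they obtain a constant factor approximation of the size when $\alpha$ may be increased by a constant factor.

These hardness results allow the samples to be arbitrary sets.
A changepoint posterior is far more special.
In the Gaussian model it is determined by $n$ numbers, and even $\prob{C\sub A}$ can be evaluated with $O(n^2)$ operations by restricting the forward recursion to $A$.
One might therefore hope to improve on \citet{siems} in two ways: by an efficient algorithm that works from the data, or by a guarantee for \greedy\ on genuine posteriors.
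We show that neither is available for all data, the first under complexity assumptions and the second unconditionally.

Our main result, Theorem \ref{thm:chain}, is an approximate converse to the Markov property.
Given any finite Markov chain, we build a univariate series of polynomial length and magnitude whose posterior changepoints trace a random path of that chain.
The hyperparameters stay fixed, so the whole chain is stored in the observations.
Theorem \ref{thm:hard} deduces that $\opt(\alpha,y)$ is NP-hard to compute.
It also transfers an inapproximability result of \citet{manurangsi}, which assumes the Almost-Exponential Time Hypothesis.
We are not aware of an earlier hardness result for credible regions whose input is the time series itself.

Theorem \ref{thm:greedy} is a separate construction for the prior variance $25$ used by \citet{siems}.
It shows that, at every fixed level, \greedy\ can return almost the whole series when a constant number of points suffices.
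Its worst-case approximation ratio is thus of order $n$, the same order as for the rule that returns all time points.
These are statements about constructed data, and they do not contradict good behaviour on typical data.

We proceed as follows.
Section \ref{sec:chain} describes the model and embeds Markov chains into it.
Section \ref{sec:hard} draws the consequences for computational complexity.
Section \ref{sec:greedy} treats \greedy\ and related summaries, and Section \ref{sec:disc} discusses the scope of the results.

\section{Markov chains as posterior random changepoints}
\label{sec:chain}

A changepoint at $t\in\{1,\dots,n-1\}$ separates $t$ from $t+1$.
We identify a set $s\sub\{1,\dots,n-1\}$ with the resulting segmentation and write $\mathcal I(s)$ for its segments.
In the \emph{Gaussian change in mean model}, each $t$ is a priori a changepoint with probability $p$, independently of the others.
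The segment means are independent $\mathcal N(0,\tau^2)$ variables, and they are observed with independent $\mathcal N(0,1)$ noise.
The main example of \citet{siems} has $\tau^2=25$ and $p=3/550$.
We put
\[
\kappa:=\tau^{-2},\qquad \lambda:=\frac{p}{1-p},\qquad r(i):=\log\lambda-\tfrac12\log(1+\tau^2 i).
\]

Both of our constructions shift and scale an auxiliary series $x$.
The shift makes the prior on the means act as a penalty on each segment.

\begin{lemma}
\label{lem:post}
Let $H>0$ and $y_t=\sqrt{2H}\,(x_t-\tau^2)$. For a segment $I$ let $X_I:=\sum_{t\in I}x_t$ and
\[
q(I):=\frac{(X_I+1)^2}{\#I+\kappa}-\tau^2 .
\]
Then the posterior satisfies $\prob{C=s}\propto\exp\big(\sum_{I\in\mathcal I(s)}[Hq(I)+r(\#I)]\big)$.
\end{lemma}

\begin{proof}
Integrating out the means gives
\begin{equation}
\label{eq:post}
\prob{C=s}\propto\exp\bigg(\sum_{I\in\mathcal I(s)}\bigg[\frac{(\sum_{t\in I}y_t)^2}{2(\#I+\kappa)}+r(\#I)\bigg]\bigg).
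\end{equation}
Since $\sum_{t\in I}(x_t-\tau^2)=X_I+1-\tau^2(\#I+\kappa)$, the fraction equals $H[q(I)+\tau^4\#I-2\tau^2X_I]$.
The sum of $\tau^4\#I-2\tau^2X_I$ over all segments does not depend on $s$.
\end{proof}

\begin{definition}
Let $V=(V_0,\dots,V_K)$, $K\geq1$, be a Markov chain, not necessarily homogeneous.
A \emph{transition} is a triple $e=(j,a,b)$ with $\prob{V_{j-1}=a,V_j=b}>0$.
Its \emph{weight} $w(e)$ is $\prob{V_0=a,V_1=b}$ if $j=1$, and $\prob{V_j=b\mid V_{j-1}=a}$ if $j>1$.
The chain has \emph{size at most $N$} if its states lie in $\{1,\dots,N\}$, it has at most $N$ transitions, and all weights are at least $\exp(-N)$.
\end{definition}

\begin{theorem}
\label{thm:chain}
Fix $\tau>0$ and let $N$ be sufficiently large in terms of $\tau$.
For every Markov chain $V$ of size at most $N$ there are a series $y\in[-n,n]^n$ with $N^{20}\leq n\leq2N^{21}$, and disjoint sets $T_e$ of three consecutive time points, one for each transition, with the following property.
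For every $p$ with $|\log\lambda|\leq N$, the total variation distance between the posterior distribution of $C$ and the distribution of
\[
\bigcup_{j=1}^K T_{(j,V_{j-1},V_j)}
\]
is at most $1/N$.
The entries of $y$ are integer multiples of $N^{-36}$.
If $\tau^2$ and the weights are rational, $y$ and the sets $T_e$ can be computed in time polynomial in $N$ and the encoding length of $V$.
\end{theorem}

The same bound holds under the uniform prior on sets of exactly $3K$ changepoints.
Indeed, that prior amounts to conditioning on $\#C=3K$, which cannot lower the probability of any set in the support of the target distribution.

In the rest of this section, implied constants depend only on $\tau$, and $N$ is large. Note that $K\leq N$.

\subsection{Construction of the time series}

The series alternates between long constant blocks and short zones.
The blocks force a change in every zone.
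A zone offers one pair of outliers for each transition, and it pays to make the change by isolating exactly one such pair.
Doing so adds a small amount that encodes $a$ to the segment on the left, and one that encodes $b$ to the segment on the right.
The square in $q$ couples the two amounts that a long segment receives.
We use the heights of the outliers to turn this coupling into a penalty for disagreement.

Put
\[
L:=N^{20},\quad H:=\tfrac12N^{26},\quad \delta:=N^{-2},\quad
\gamma:=\frac{\tau^2}{6(2+\kappa)},\quad h:=\sqrt{(1+\kappa)(\tau^2+\gamma)} .
\]
Then $h>1$, $\tau^2\geq12\gamma$, and
\begin{equation}
\label{eq:const}
\frac1{1+\kappa}\leq\frac{h^2}{2+\kappa}\leq\tau^2-5\gamma .
\end{equation}
The first inequality follows from $\kappa(2+\kappa)\leq(1+\kappa)^2$, and the second from $h^2/(2+\kappa)\leq\tau^2+\gamma-\tau^2/(2+\kappa)$.

For a transition $e=(j,a,b)$ let $f:=\frac32+\delta a$, $g:=\frac32+\delta b$, $c_e:=\delta(a+b)/2\leq 1/N$ and
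\[
\rho(e):=\frac{2(-1)^j\tau\sqrt L\,(g-f)+2f^2+2g^2-\ind{j=1}(f-\frac12)^2-\ind{j=K}(g-\frac12)^2}{L},
\]
where $\ind{\cdot}$ is the indicator function.
Define $h_e>0$ by
\begin{equation}
\label{eq:tune}
\frac{2(h_e^2+c_e^2)}{1+\kappa}-2\tau^2=2\gamma-\rho(e)+\frac{\log w(e)}H .
\end{equation}
The right-hand side is $2\gamma+O(L^{-1/2})$, so $h_e=h+O(N^{-2})$.

Let $d$ be a positive integer that depends only on $\tau$; it is fixed in the proof of Lemma \ref{lem:irr}.
The \emph{switch} of $e$ is the sequence
\[
\underbrace{\tfrac{1+\delta a}d,\dots,\tfrac{1+\delta a}d}_{d\text{ times}},\quad
h_e-1-c_e,\quad -h_e-1-c_e,\quad
\underbrace{\tfrac{1+\delta b}d,\dots,\tfrac{1+\delta b}d}_{d\text{ times}} .
\]
Its entries sum to zero. We call the two middle positions \emph{spikes}.
\emph{Zone $j$} is the concatenation, in any order, of the switches of all transitions $(j,a,b)$.
\emph{Block $j$} consists of $L$ copies of $(-1)^j\tau/\sqrt L$.
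The series $x$ is
\[
\text{block }0,\ \text{zone }1,\ \text{block }1,\ \dots,\ \text{zone }K,\ \text{block }K,
\]
and $y_t:=N^{13}(x_t-\tau^2)$, as in Lemma \ref{lem:post}.
Thus $n=(K+1)L+O(N)$ and $|y_t|=O(N^{13})$.

If the spikes of $e$ are at $t$ and $t+1$, let $T_e:=\{t-1,t,t+1\}$.
These changepoints make each of the two spikes a segment of its own.
Each such segment has $q=\gamma+O(1/N)$, and the sum of their two values of $q$ is the left-hand side of \eqref{eq:tune}.

\subsection{The posterior distribution}

Call $s$ \emph{regular} if $s=T_{e_1}\cup\dots\cup T_{e_K}$ for transitions $e_j=(j,a_j,b_j)$.
We do not require $b_j=a_{j+1}$ here.
Write $Q(s):=\sum_{I\in\mathcal I(s)}q(I)$.

\begin{lemma}
\label{lem:reg}
For regular $s$ we have $Q(s)=2\gamma K+O(NL^{-1/2})$ and
\[
\prob{C=s}=\zeta\cdot\prod_{j=1}^Kw(e_j)\cdot\exp\bigg(-\frac{N^2}2\sum_{j=1}^{K-1}(b_j-a_{j+1})^2+O(N^{-2})\bigg),
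\]
where $\zeta$ does not depend on $s$.
\end{lemma}

\begin{proof}
Apart from the $2K$ isolated spikes, $s$ has segments $I_0,\dots,I_K$, where $I_j$ contains block $j$.
Let $f_j:=\frac32+\delta a_j$ and $g_j:=\frac32+\delta b_j$ for $1\leq j\leq K$, and let $g_0:=f_{K+1}:=\frac12$.
Complete switches sum to zero, so
\[
X_{I_j}+1=(-1)^j\tau\sqrt L+g_j+f_{j+1},\qquad \#I_j+\kappa=L+v_j ,
\]
where $0<v_j=O(N)$ and $\sum_jv_j$ does not depend on $s$. Hence
\[
q(I_j)=\frac{2(-1)^j\tau\sqrt L\,(g_j+f_{j+1})+(g_j+f_{j+1})^2-\tau^2v_j}{L+v_j}.
\]
The numerator is $O(\sqrt L)$. Together with \eqref{eq:tune}, this proves the first claim.

Replacing the denominator by $L$ changes $q(I_j)$ by $O(NL^{-3/2})$.
Now use the identity $(g+f)^2=2g^2+2f^2-(g-f)^2$ and collect the terms that involve a single transition.
They add up to $\rho(e_j)$, so that
\[
\sum_{j=0}^Kq(I_j)=\text{const}+\sum_{j=1}^K\rho(e_j)-\frac{\delta^2}L\sum_{j=1}^{K-1}(b_j-a_{j+1})^2+O(N^2L^{-3/2}).
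\]
By \eqref{eq:tune}, adding the spikes replaces $\rho(e_j)$ with $2\gamma+H^{-1}\log w(e_j)$.
Moreover, $r(\#I_j)=r(L)+O(N/L)$.
The second claim follows from Lemma \ref{lem:post}, because $H\delta^2/L=N^2/2$ and $HN^2L^{-3/2}=N^{-2}/2$.
\end{proof}

\begin{lemma}
\label{lem:irr}
If $s$ is not regular, then $Q(s)\leq2\gamma K-\gamma/2+O(NL^{-1/2})$.
\end{lemma}

\begin{proof}
Call a segment \emph{ordinary} unless it consists of a single spike.
Split $X_I=B_I+Z_I$ into the contributions of the blocks and of the zones.
We first show that
\begin{equation}
\label{eq:zone}
\frac{(Z_I+1)^2}{\#I+\kappa}\leq\tau^2-4\gamma\qquad\text{for every ordinary }I.
\end{equation}
The partial sums of a switch lie in $[-1-O(1/N),\,h+O(1/N)]$, and complete switches sum to zero. Thus $|Z_I+1|\leq h+3$.
This proves \eqref{eq:zone} if $\#I\geq\ell_0:=(h+3)^2/(\tau^2-4\gamma)$.

Suppose that $\#I<\ell_0$, and take $d\geq\ell_0$.
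Then $I$ contains spikes of at most one switch, and the other zone entries contribute at most $2\ell_0/d$ to $Z_I$.
According to whether $I$ contains no spike, only the first, only the second, or both, $Z_I+1$ is within $2\ell_0/d+O(1/N)$ of $1$, $h$, $-h$ or $-1$.
In the two middle cases $\#I\geq2$, because $I$ is ordinary.
By \eqref{eq:const}, we obtain \eqref{eq:zone} on fixing $d$ large enough in terms of $\tau$.

Next, let $\omega(I)$ be the number of block positions in $I$ divided by $L$.
The blocks alternate in sign, so $|B_I|\leq\tau\sqrt L\min\{\omega(I),1\}$.
Also $\#I\geq L\omega(I)$.
Therefore $B_I^2/(\#I+\kappa)\leq\tau^2\min\{\omega(I),1\}$ and $|B_I|/(\#I+\kappa)\leq\tau/\sqrt L$.
Expanding the square in $q$ gives
\[
q(I)\leq-\tau^2(1-\omega(I))_++\frac{(Z_I+1)^2}{\#I+\kappa}+O(L^{-1/2}).
\]
If $\#I\geq\sqrt L$, the fraction is $O(L^{-1/2})$.
Otherwise $\omega(I)\leq L^{-1/2}$, and we use \eqref{eq:zone}.
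In both cases an ordinary segment satisfies
\begin{equation}
\label{eq:ord}
q(I)\leq-4\gamma(1-\omega(I))_++\eta=-2\gamma(1-\omega(I))-2\gamma|1-\omega(I)|+\eta ,
\end{equation}
with a common $\eta=O(L^{-1/2})$.
We enlarge $\eta$ so that \eqref{eq:tune} is at most $2\gamma+\eta$.

Let $I_0,\dots,I_R$ be the ordinary segments of $s$ in order. They include the first and the last segment.
Each of the $R$ gaps between them consists of zero, one or two spikes.
A gap with two spikes contributes at most $2\gamma+\eta$ to $Q(s)$, and any other gap at most $3\gamma/2$.
Let $J$ be the number of these other gaps, and let $\Omega:=\sum_i|1-\omega(I_i)|$.
Since $\sum_i(1-\omega(I_i))=R-K$, we have $R\leq K+\Omega$, and \eqref{eq:ord} yields
\begin{align*}
Q(s)&\leq-2\gamma(R-K)-2\gamma\Omega+2\gamma R-\tfrac\gamma2J+(2R+1)\eta\\
&\leq2\gamma K-\gamma\Omega-\tfrac\gamma2J+(2K+1)\eta .
\end{align*}
If $J\geq1$ we are done.
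If $J=0$, no block is cut, so $\Omega$ is an integer.
If it were zero, every $I_i$ would contain exactly one block and $s$ would be regular.
Hence $\Omega\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
We have $|r(i)|\leq2N$ for $1\leq i\leq n$.
Comparing an irregular segmentation with any regular one, Lemmas \ref{lem:post}--\ref{lem:irr} bound its posterior probability by $\exp(-\gamma H/4+4nN)$.
There are fewer than $2^n$ segmentations and $nN\leq2N^{22}$.
So $C$ is regular with probability $1-O(\exp(-N))$.

Consider the expression in Lemma \ref{lem:reg} without $\zeta$ and the error term.
On sequences with $b_j=a_{j+1}$ for all $j$, it is the distribution of the transitions of $V$, and these sequences have total mass one.
Summing successively over $e_K,\dots,e_1$ shows that all sequences together have mass at most $(1+N\exp(-N^2/2))^{K-1}=1+O(N^{-2})$.
Hence the total variation distance is $O(N^{-2})$.

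Finally, move each $y_t$ by at most $N^{-36}$ to a multiple of $N^{-36}$.
The exponent in \eqref{eq:post} depends on $y$ through a quadratic form whose eigenvalues lie in $[0,\frac12]$.
It therefore changes by $O(n\cdot N^{13}\cdot N^{-36})=O(N^{-2})$, uniformly in $s$, and the distance remains $O(N^{-2})\leq1/N$.
Computing the rounded series only requires rational operations, logarithms and square roots to $O(\log N)$ digits.
\end{proof}

\section{The complexity of working from the data}
\label{sec:hard}

We use two known results.
First, given $G\sub\{1,\dots,\nu\}^2$ and $k$, it is NP-complete to decide whether $U\times U'\sub G$ for some sets $U,U'$ of size $k$.
This is the Balanced Complete Bipartite Subgraph problem \citep[GT24]{garey}; see also \citet{johnson}.

Second, the \emph{Almost-Exponential Time Hypothesis} (Almost-ETH) states that for no $\xi>0$ can 3SAT on $\nu$ variables be decided deterministically in time $O(2^{\nu^{1-\xi}})$.
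Under this hypothesis, \citet[Theorem 1]{manurangsi} shows the following for every $\xi\in(0,1)$.
Given a graph on $\nu$ vertices and $k\leq\nu$, no polynomial time algorithm distinguishes the case that there is a $k$-clique from the case that any $k$ vertices span at most $2^{-(\log_2\nu)^{1-\xi}}\binom k2$ edges.
We quote the 2026 revision of that paper, which no longer assumes the Exponential Time Hypothesis.

\begin{theorem}
\label{thm:hard}
Fix rational $\tau^2>0$ and $\alpha\in(0,1)$. Let $p\in(0,1)$ be a fixed rational number, or let $p=3/n$.
\begin{enumerate}
\item[(i)] Given $y\in\mathbb Q^n$ and an integer $B$, it is NP-hard to decide whether $\opt(\alpha,y)\leq B$.
\item[(ii)] Under Almost-ETH, for no $\epsilon\in(0,1)$ does a polynomial time algorithm always output a number between $\opt(\alpha,y)$ and $2^{(\log_2n)^{1-\epsilon}}\opt(\alpha,y)$.
\end{enumerate}
Both statements hold even if $|y_t|\leq n$ for all $t$ and the entries have a common denominator of at most $n^2$.
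\end{theorem}

Part (ii) applies in particular to algorithms that output a credible region.
The reduction combines Theorem \ref{thm:chain} with two familiar steps.
One is padding to reach a prescribed level, which \citet{gollapudi} also use.
The other is the passage from dense subgraphs to small sets that span many edges \citep[cf.][Corollary 2]{manurangsi}.

Let $G\sub\{1,\dots,\nu\}^2$ and $2\leq k\leq\nu$.
Add $\lceil(k+2)^2/(1-\alpha)\rceil$ pairs $(u,u)$, each with a new element $u$.
Call the result $G'$ and put
\[
M:=\#G',\qquad \theta:=\frac{\alpha M}{M-k^2+\frac12},\qquad W:=k^2+2,\qquad K:=2W+1 .
\]
Then $\alpha<\theta<1$ and
\begin{equation}
\label{eq:level}
1-\alpha=1-\theta+\theta\,\frac{k^2-\frac12}M .
\end{equation}
Define a Markov chain as follows.
With probability $1-\theta$ it stays in a separate idle state throughout.
Otherwise we draw $(u,u')$ uniformly from $G'$ and set $V_0=\dots=V_W=u$ and $V_{W+1}=\dots=V_K=u'$.
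Apply Theorem \ref{thm:chain} with a sufficiently large $N>4M/\alpha$ that is polynomial in $\nu$, and let $y$ be the resulting series.
Both choices of $p$ satisfy $|\log\lambda|\leq N$ for large $N$.

\begin{lemma}
\label{lem:red}
We have $\opt(\alpha,y)<3W(2k+3)$ if and only if $U\times U'\sub G$ for some $U,U'$ of size $k$.
Moreover, there are always sets $U,U'$ with
\[
\#\big(G'\cap(U\times U')\big)\geq k^2\quad\text{and}\quad 3W(\#U+\#U')\leq\opt(\alpha,y).
\]
\end{lemma}

\begin{proof}
Say that $A$ covers a transition $e$ if $T_e\sub A$, and that it covers a path if it covers all its transitions.
By Theorem \ref{thm:chain}, $\prob{C\sub A}$ differs by less than $\theta/(2M)$ from the probability that $A$ covers $V$.

Suppose that $U\times U'\sub G$ with $\#U=\#U'=k$.
The idle path and the $k^2$ paths from $U\times U'$ use $2W+1+2kW+k^2<W(2k+3)$ transitions.
By \eqref{eq:level}, their total probability is $1-\alpha+\theta/(2M)$.
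The union of the corresponding sets $T_e$ is thus a credible region of size less than $3W(2k+3)$.

Now let $A$ be a smallest credible region.
Let $U$ consist of the non-idle states $u$ for which $(j,u,u)$ is a covered transition for all $1\leq j\leq W$.
Define $U'$ likewise with $W+2\leq j\leq K$.
Then $\#A\geq3W(\#U+\#U')$, and at most $i:=\#(G'\cap(U\times U'))$ non-idle paths are covered.

If the idle path is not covered, then $\theta i/M>1-\alpha-\theta/(2M)$, so $i\geq(k+2)^2$.
In that case $\#U+\#U'\geq2k+4$ and $\#A\geq3W(2k+4)$.
If it is covered, \eqref{eq:level} gives $i>k^2-1$, and we have $\#A\geq3W(\#U+\#U'+2)$.
This proves the second statement.

If $\#A<3W(2k+3)$, only the latter case is possible, and $\#U+\#U'\leq2k$.
As $i\geq k^2$, both sets have size $k$ and $U\times U'\sub G'$.
A new element occurs in only one pair and $k\geq2$, so $U\times U'\sub G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
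The series $y$ is computed in polynomial time, and $N^{36}\leq n^2$.
Part (i) is therefore immediate from Lemma \ref{lem:red}.

For (ii), take an instance of Manurangsi's problem with $\xi=\epsilon/2$, and put $\vartheta:=2^{-(\log_2\nu)^{1-\epsilon/2}}$.
We may assume that $k\geq2$ and that the graph has an edge.
Let $G$ consist of all ordered pairs of adjacent or equal vertices.
If there is a $k$-clique, Lemma \ref{lem:red} gives $\opt(\alpha,y)<12Wk$.

Suppose instead that any $k$ vertices span at most $\vartheta\binom k2$ edges. Then $\vartheta\geq2/k^2$.
Take $U,U'$ from the second statement of Lemma \ref{lem:red} and put $z:=\#U+\#U'$, so that $z\geq2k$.
By averaging, any $j\geq k$ vertices span at most $\vartheta\binom j2$ edges.
Hence the original vertices in $U\cup U'$ span at most $\vartheta z^2/2$ edges, and $k^2\leq z+\vartheta z^2$.
It follows that
\[
z\geq\min\Big\{\frac{k^2}2,\frac k{\sqrt{2\vartheta}}\Big\}=\frac k{\sqrt{2\vartheta}},
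\qquad\text{so}\qquad\opt(\alpha,y)\geq\frac{3Wk}{\sqrt{2\vartheta}} .
\]
The bounds in the two cases differ by the factor $1/(4\sqrt{2\vartheta})$.
Since $\log n=O(\log\nu)$, this factor exceeds $2^{(\log_2n)^{1-\epsilon}}$ for large $\nu$.
\end{proof}

The reduction leaves room for sampling error.
With $nN^2$ independent posterior samples, Hoeffding's inequality shows that all $2^n$ coverage frequencies are within $1/N$ of their expectations, except with probability $2^{n+1}\exp(-2n)$.
As $2/N<\theta/(2M)$, Lemma \ref{lem:red} then holds for the optimum of SBP as well.
Thus the instances of SBP that encode these problems can be obtained by exact sampling from the Gaussian model.

\section{The worst case of the greedy heuristic}
\label{sec:greedy}

\greedy\ starts from $\{1,\dots,n\}$ and repeatedly deletes a point whose removal lowers the coverage least.
At level $\alpha$ it returns the last set in this sequence whose coverage is at least $1-\alpha$.
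Coverage means either $\prob{C\sub A}$ or its relative frequency in independent posterior samples.

For an arbitrary random set it is easy to mislead this rule.
Let the set be one fixed large set with small probability, and otherwise a single point spread over many other locations.
The issue is whether a changepoint posterior can behave in this way.
Its product form tends to give mass to mixtures of a fine and a coarse segmentation, and we have to suppress all of these.

\begin{theorem}
\label{thm:greedy}
Let $\tau^2=25$. There is an absolute constant $c_0$ such that the following holds for every $\epsilon\in(0,\frac12)$, all $n$ sufficiently large in terms of $\epsilon$, and every $p$ with $|\log\lambda|\leq\log n$.
There is a series $y\in\mathbb R^n$ with $\max_t|y_t|\leq c_0\sqrt{\log n}$ for which
\begin{enumerate}
\item[(i)] $\opt(\alpha,y)\leq3+\frac8\epsilon\log\frac4\epsilon$ for all $\alpha\geq\epsilon$;
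\item[(ii)] \greedy\ returns at least $n-2\sqrt n$ points for all $\alpha\leq1-\epsilon$, however ties are broken.
\end{enumerate}
Statement (ii) holds with exact probabilities, and it holds eventually almost surely as the number of samples grows.
\end{theorem}

\subsection{An oscillation followed by a small step}

We choose a small absolute constant $\sigma>0$, then a large absolute constant $\Gamma\geq60/\sigma$, and then let $n$ be large.
The terms $O(\sigma)$ and $O(1/\Gamma)$ have absolute implied constants.
All estimates are uniform in $p$ and in a parameter $\beta\in[\frac32\sigma,\frac52\sigma]$, which is chosen last.
Put
\[
H:=\Gamma\log n,\qquad c:=\epsilon/4,\qquad \mu:=\sqrt{c/H},\qquad \ell:=\lfloor(25-\sigma)/\mu^2\rfloor .
\]
Thus $\mu\to0$, $\ell$ is of order $\log n$, and $|r(i)|/H\leq2/\Gamma$ for $1\leq i\leq n$.
Choose an even $n_0$ such that $n_1:=n_0+\ell$ satisfies $\sqrt n\leq n-n_1\leq\sqrt n+2$.
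Then $n_0\geq n-2\sqrt n$.

A segment consisting of one entry $z$ contributes $H\chi(z)$ to the exponent in Lemma \ref{lem:post}, where
\[
\chi(z):=\tfrac{25}{26}(z+1)^2-25+r(1)/H .
\]
Define $h_0,h_1,h_2>1$ by
\[
\chi(h_0)+\chi(-h_0)=0,\qquad \chi(-h_1)=\chi(-h_0)-\beta,\qquad \chi(h_2)=\chi(h_0)+\sigma .
\]
Then $h_0=5+O(1/\Gamma)$, $\chi(\pm h_0)=\pm\frac{125}{13}+O(1/\Gamma)$, and $h_1,h_2=5+O(\sigma)$. Let
\[
x:=(\underbrace{-h_1,h_0,-h_0,\dots,h_0,-h_0,h_2}_{n_0},\ \underbrace{0,\dots,0}_{\ell},\ \underbrace{\mu,\dots,\mu}_{n-n_1})
\]
and $y_t:=\sqrt{2H}(x_t-25)$. We have $|y_t|\leq31\sqrt{2\Gamma\log n}$.

Two explanations of these data compete.
The set $F:=\{1,\dots,n_0\}$ follows the oscillation and ignores the step.
A single changepoint near $n_1$ ignores the oscillation and follows the step.

\begin{lemma}
\label{lem:two}
With posterior probability $1-o(1)$, either $C=F$ or $C=\{t\}$ with $|t-n_1|<\ell$. Moreover,
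\[
\frac{\prob{C=F}}{\prob{C=\{n_1\}}}=\exp\big(H[2\sigma-\beta+O(1/\Gamma)]\big),\qquad
\frac{\prob{C=\{n_1+u\}}}{\prob{C=\{n_1\}}}=\exp(-c|u|+o(1)),
\]
the latter uniformly in $|u|<\ell$.
\end{lemma}

\begin{proof}
Define the loss of a segment by
\[
\Lambda(I):=\sum_{t\in I\cap F}\chi(x_t)+\mu^2\,\#\big(I\cap(n_1,n]\big)-q(I)-r(\#I)/H ,
\]
and let $\mathcal L(s):=\sum_{I\in\mathcal I(s)}\Lambda(I)$.
By Lemma \ref{lem:post}, $\prob{C=s}\propto\exp(-H\mathcal L(s))$.
A segment $\{t\}$ with $t\in F$ has loss zero. We call all other segments \emph{costly}.

Let $S_I:=\sum_{t\in I\cap F}x_t$ and $\pi(I):=\sum_{t\in I\cap F}(-1)^t\in\{-1,0,1\}$, so that $S_I=5\pi(I)+O(\sigma)$.
If $I$ has $a$ points in $[1,n_1]$ and $b$ points in $(n_1,n]$, put $D(I):=\mu^2ab/(a+b)$.
This is nonnegative and nondecreasing in $a$ and $b$.
We have $X_I=S_I+\mu b$. On expanding the square in $q$, the mixed term is $O(\mu)$, and $\mu^2b-\mu^2b^2/(a+b+\kappa)=D(I)+O(\mu^2)$. Therefore
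\begin{equation}
\label{eq:loss}
\Lambda(I)=25+\frac{125}{13}\pi(I)-\frac{(S_I+1)^2}{\#I+\kappa}+D(I)-\beta\ind{1\in I}+\sigma\ind{n_0\in I}+O(1/\Gamma).
\end{equation}

Let $I$ be costly. If $\pi(I)=1$, then $\#I\geq2$.
If $\pi(I)=-1$, then $I\cap F$ begins and ends at odd points, so $I\sub F$ and $\#I\geq3$.
Up to $O(\sigma)$, the first three terms in \eqref{eq:loss} thus add up to at least
\[
25-\frac1{1.04}>24.03,\qquad 25+\frac{125}{13}-\frac{36}{2.04}>16.96,\qquad 25-\frac{125}{13}-\frac{16}{3.04}>10.12
\]
for $\pi(I)=0,1,-1$ respectively. For small $\sigma$ we get
\begin{equation}
\label{eq:three}
\Lambda(I)-D(I)>24,\ 16.9,\ 10.1\qquad\text{for }\pi(I)=0,\ 1,\ -1 .
\end{equation}
In particular, all losses are nonnegative.
Since $D((n_0,n])=25-\sigma+o(1)$, \eqref{eq:loss} also gives
\[
\mathcal L(F)=50-\sigma+O(1/\Gamma),\qquad \mathcal L(\{n_1\})=50-\beta+\sigma+O(1/\Gamma).
\]
This proves the formula for the first ratio.

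Let $s$ be none of the segmentations listed in the lemma. We claim that $\mathcal L(s)\geq50-O(1/\Gamma)$.
We may suppose that $\mathcal L(s)<50$.
Let $J$ be the segment that contains $n_0+1$. It is costly, and $\pi(J)\geq0$ because $n_0$ is even.

\emph{Case 1: $n\in J$.}
Then $\#J\geq\sqrt n$ and $D(J)\geq25-\sigma-o(1)$.
We cannot have $1\in J$, since $D([1,n])\to\infty$.
Nor can we have $J=(n_0,n]$, since $s\neq F$ would then have another costly segment, and $\mathcal L(s)>\mathcal L(F)+10$.
So $J$ contains $n_0$ but not $1$, and \eqref{eq:loss} gives $\Lambda(J)\geq50-O(1/\Gamma)$.

\emph{Case 2: $n\notin J$.}
The last segment $J'$ is costly and has $\pi(J')=0$.
By \eqref{eq:three}, a third costly segment would give $\mathcal L(s)>51$.
Every segment after $J$ is costly, so $J=(v,t]$ and $J'=(t,n]$ with $v\leq n_0<t$.
Again by \eqref{eq:three}, $D(J)+D(J')<9.1$.
If $t\leq n_1-\ell/2$ then $D(J')>12$, and if $t\geq n_1+\ell$ then $D(J)>12$.
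Hence $|t-n_1|<\ell$, and both segments have length at least $\ell/2\to\infty$.
We have $v>0$, because $s\neq\{t\}$.
Now \eqref{eq:loss} shows that $\Lambda(J)$ and $\Lambda(J')$ are both at least $25-O(1/\Gamma)$. This proves the claim.

Suppose that such an $s$ has $k$ costly segments, where necessarily $k\geq1$.
For large $\Gamma$, the claim and \eqref{eq:three} give
\[
\mathcal L(s)-\mathcal L(F)\geq\max\{\sigma/2,\,10k-50\}\geq\sigma k/20 .
\]
A segmentation is determined by its costly segments, so there are at most $n^{2k}$ choices for each $k$.
Their total posterior probability is at most $\sum_{k\geq1}n^{(2-\Gamma\sigma/20)k}=O(1/n)$.

It remains to compare the sets $\{n_1+u\}$ with $|u|<\ell$.
For the first segment, $X_I+1=O(\sqrt{\log n})$, so $Hq(I)=-25H+o(1)$.
For the second, put $i:=n-n_1-u+\kappa$ and $u_-:=\max\{-u,0\}$.
Then $X_I+1=\mu i+(1-\mu\kappa-\mu u_-)$, and
\[
\frac{(X_I+1)^2}{i}=\mu^2i+2\mu(1-\mu\kappa-\mu u_-)+O\Big(\frac{\log n}{\sqrt n}\Big)
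=\text{const}-\mu^2|u|+O\Big(\frac{\log n}{\sqrt n}\Big).
\]
The terms $r(\#I)$ vary by $o(1)$, and $H\mu^2=c$. This gives the second ratio.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
By Lemma \ref{lem:two}, $\prob{C=F}$ tends to $1$ for $\beta=\frac32\sigma$ and to $0$ for $\beta=\frac52\sigma$.
It is continuous in $\beta$, so we can choose $\beta$ with $\prob{C=F}=\epsilon/2$.
Since $\sum_{u\in\mathbb Z}\exp(-c|u|)=1/\tanh(c/2)$, we obtain
\[
\prob{C=\{n_1+u\}}=(1-\epsilon/2+o(1))\tanh(c/2)\exp(-c|u|)
\]
uniformly in $|u|<\ell$.

Let $R:=\lceil c^{-1}\log c^{-1}\rceil$. Then $\tanh(c/2)\sum_{|u|>R}\exp(-c|u|)\leq\exp(-cR)\leq\epsilon/4$.
The set $\{n_1-R,\dots,n_1+R\}$ therefore has coverage at least $1-\frac34\epsilon-o(1)>1-\epsilon$. This proves (i).

As $\tanh(c/2)<\epsilon/8$, we also have
\begin{equation}
\label{eq:order}
\max_{t\notin F}\prob{t\in C}<\prob{C=F}\qquad\text{and}\qquad\prob{C\sub F}<\epsilon .
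\end{equation}
Suppose that the current set of \greedy\ strictly contains $F$.
Deleting a point of $F$ lowers the coverage by at least $\prob{C=F}$, whereas deleting $t\notin F$ lowers it by at most $\prob{t\in C}$.
So all points outside $F$ are deleted first, and every set in the sequence either contains $F$ or is contained in it.
Sets of the second kind have coverage less than $\epsilon\leq1-\alpha$.
Hence the returned set contains $F$, which proves (ii).
By the strong law of large numbers, the strict inequalities \eqref{eq:order} hold for the relative frequencies eventually almost surely.
\end{proof}

\subsection{Alternative approaches and importance revisited}

The same series defeats the two Bayesian alternatives examined by \citet{siems}.
The set $F$ is the unique posterior mode, so the union of the segmentations in any nonempty highest density region contains $F$.
A credible region at a level $\alpha\leq1-\epsilon$ must contain a point outside $F$.
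If it is obtained by thresholding the marginal inclusion probabilities, then by \eqref{eq:order} it contains all of $F$ as well.
This includes their Bonferroni region.

For a feature of the data with set of locations $A$, \citet{siems} define its sensitivity as $\prob{C\cap A\neq\emptyset}$.
They estimate it by the importance $\inf\{\alpha\mid R_\alpha\cap A=\emptyset\}$, where $R_\alpha$ is the region reported at level $\alpha$, and they observe deviations of about $0.3$ in difficult cases.
In our example the oscillation $A=F$ has sensitivity $\epsilon/2+o(1)$.
Its importance, read from the regions of \greedy, is at least $1-\epsilon$.
The deviation can therefore be arbitrarily close to one within the Gaussian model.

\section{Discussion}
\label{sec:disc}

The hardness found by \citet{siems} is not caused by replacing the posterior with a list of samples.
It is present in the univariate conjugate Gaussian model, with fixed hyperparameters and a fixed level, although the coverage of any given region is easy to evaluate there.
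Theorem \ref{thm:chain} makes no reference to credible regions, so it may also serve to study other summaries of changepoint posteriors.

The inapproximability in Theorem \ref{thm:hard} depends on keeping the level almost exact.
For every $\xi>0$, the rounding algorithm of \citet[Theorem 1]{gollapudi} returns a set that misses at most a fraction $(1+\xi)\alpha$ of the samples and is at most $1+1/\xi$ times as large as the optimum of SBP at level $\alpha$.
On the series of Theorem \ref{thm:greedy}, run at level $\alpha/2$ with $\xi=1$ and sufficiently many samples, it therefore returns a set of size $O(\epsilon^{-1}\log\epsilon^{-1})$ that covers a fraction $1-\alpha$ of the samples, for every $\alpha\geq2\epsilon$.
In contrast, no choice of level in $[\epsilon,1-\epsilon]$ helps \greedy.
This gives a reason to check the regions of \greedy\ against those of the rounding algorithm.

Our series are finely tuned, and their segment means lie far in the tail of the prior.
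The observations in Theorems \ref{thm:chain} and \ref{thm:hard} are polynomially large, and we have not tried to optimise the exponents.
We do not know whether Theorem \ref{thm:hard} extends to observations of order $\sqrt{\log n}$.
Nor does Theorem \ref{thm:greedy} refute the conjecture that \greedy\ does well in most scenarios.
It shows that a proof of that conjecture has to use assumptions on the data, since the form of the posterior does not suffice.

\begin{thebibliography}{99}

\bibitem[Barry and Hartigan(1992)]{barry}
Barry, D. and J.~A. Hartigan (1992).
Product partition models for change point problems.
\emph{The Annals of Statistics} 20, 260--279.

\bibitem[Chlamt\'a\v{c} et~al.(2018)]{chlamtac}
Chlamt\'a\v{c}, E., M.~Dinitz, C.~Konrad, G.~Kortsarz, and G.~Rabanca (2018).
The densest $k$-subhypergraph problem.
\emph{SIAM Journal on Discrete Mathematics} 32, 1458--1477.

\bibitem[Fearnhead(2006)]{fearnhead}
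Fearnhead, P. (2006).
Exact and efficient Bayesian inference for multiple changepoint problems.
\emph{Statistics and Computing} 16, 203--213.

\bibitem[Garey and Johnson(1979)]{garey}
Garey, M.~R. and D.~S. Johnson (1979).
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman.

\bibitem[Gollapudi et~al.(2026)]{gollapudi}
Gollapudi, S., K.~Kollias, K.~Munagala, and A.~Vijayaraghavan (2026).
Compact conformal subgraphs.
arXiv:2602.07530.

\bibitem[Johnson(1987)]{johnson}
Johnson, D.~S. (1987).
The NP-completeness column: An ongoing guide.
\emph{Journal of Algorithms} 8, 438--448.

\bibitem[Manurangsi(2026)]{manurangsi}
Manurangsi, P. (2026).
Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph.
arXiv:1611.05991, revision of October 2026. An earlier version appeared in STOC 2017.

\bibitem[Siems(2020)]{thesis}
Siems, T. (2020).
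\emph{Bayesian Changepoint Analysis}.
Doctoral thesis, University of Greifswald. arXiv:2006.10428.

\bibitem[Siems et~al.(2016)]{siems}
Siems, T., M.~Hellmuth, and V.~Liebscher (2016).
Simultaneous credible regions for multiple changepoint locations.
arXiv:1610.04199.

\bibitem[Yao(1984)]{yao}
Yao, Y.-C. (1984).
Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches.
\emph{The Annals of Statistics} 12, 1434--1447.

\end{thebibliography}

\end{document}
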